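# Calibrated Tangent Approximations Recover Exact Posterior Marginals in Heavy-Tailed Regression with Small Leverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tangent approximation gives fast variational inference for regression with strongly super-Gaussian errors, but existing theory says little about how close its output is to the posterior. We study correctly specified linear models whose errors are smooth and strongly super-Gaussian with power-law tails, including Student's $t$ with any degrees of freedom $\nu$. The scale has the Jeffreys prior, and the coefficient prior is Gaussian or flat. Probabilities are computed with the coefficients drawn from the proper part of that prior. Let $\ell$ be the largest ridge leverage and $d$ the effective dimension. If $\ell\log(2d)$ is below a constant, the variational EM algorithm started from a convex pilot fit converges geometrically with high probability. Multiply the data part of its precision matrix by an explicit constant, equal to $(\nu+1)/(\nu+3)$ for Student's $t$. Every $k$-dimensional coefficient marginal is then within $C\sqrt{k\ell}$ of the exact posterior marginal in expected total variation. There is no other condition on the design, and the requirement $k\ell\to0$ cannot be weakened. We also show that the variational gap is not of the BIC order suggested by earlier experiments. With known scale and a proper prior, its expectation is $O(d)$ on every design. With unknown scale, a flat prior and $\ell\log(2d)\to0$, we find its leading constant.

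## 1 Introduction

### 1.1 Tangent Approximation and Posterior Accuracy

Tangent approximation replaces each likelihood term by a Gaussian minorant and then optimizes the points of tangency (Jaakkola and Jordan, 2000; Palmer et al., 2005). Roy, Dey, Pati and Mallick (2025), henceforth RDPM, developed it into a general procedure, TAVIE-SSG, for strongly super-Gaussian (SSG) likelihoods. An iteration costs one weighted least squares fit, and in their experiments the method is orders of magnitude faster than posterior sampling.

To use such a method in place of a sampler, one needs to know that the computed distribution is close to the posterior. RDPM prove that the iterates converge to a critical point, and they bound the risk of a maximizer of the evidence lower bound (ELBO). For Student's $t$ errors the objective is nonconvex, so these may be different points. Neither result controls credible sets. Their simulations show undercoverage, which they repair by a bootstrap search over a tempering parameter $\alpha$. Their simulations also suggest that the ELBO falls short of the log evidence by the BIC order $(p/2)\log n$.

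### 1.2 Related Work and Our Contributions

For logistic models, Durante and Rigon (2019) identified tangent approximation with a mean-field scheme. Ghosh, Bhattacharya and Pati (2022) obtained risk bounds and stability results, and Anceschi et al. (2024) constructed tighter minorants. Variational methods for Student's $t$ noise go back at least to Tipping and Lawrence (2005).

In fixed dimension, mean-field approximations with latent variables are known to understate variances by the missing information (Wang and Titterington, 2005; Han and Yang, 2019). Zhang and Yang (2024) determined the corresponding ELBO gap. Our calibration constant is the one this theory predicts. General remedies include linear response (Giordano, Broderick and Jordan, 2018) and bootstrap calibration (Syring and Martin, 2019).

In growing dimension, general Gaussian approximation theorems for posteriors need $p^2\ll n$ (Katsevich, 2023; Katsevich and Rigollet, 2024). Earlier Bernstein–von Mises theorems with non-Gaussian errors need more (Ghosal, 1999). Results for larger $p$ use Gaussian errors (Bontemps, 2011; Lee, Deb and Mukherjee, 2025) or random designs (Sáenz and Sur, 2026). For M-estimators with arbitrary designs, the classical leverage conditions allow $p$ up to about $n^{2/3}$ (Huber, 1973; Mammen, 1989). Lei, Bickel and El Karoui (2018) reach $p\asymp n$ for strongly convex losses under further design conditions.

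This article makes three contributions.

1. **The computed approximation recovers the posterior.** Under Assumptions 1 and 2 below, Theorem 1 shows that a closed-form correction of the algorithm's output matches each $k$-dimensional posterior marginal up to $C\sqrt{k\ell}$. For a flat prior and a balanced design, fixed-dimensional marginals are covered when $p\log(2p)\le cn$. Informative priors are allowed, including Gaussian process priors and $p>n$. The errors need no moments, and the posterior need not be log-concave.
2. **The range $k\ell\to0$ is sharp** (Theorem 2).
3. **The variational gap has no factor $\log n$.** With known scale and a proper prior, its expectation is $O(d)$ on every design (Theorem 3). With a flat prior and small leverage, Theorem 4 gives its leading term.

The proof of Theorem 1 has two parts. First, the EM iterates are odd Lipschitz functions of an underlying Gaussian vector. This keeps all fitted values accurate along the whole trajectory and yields a linear expansion of the limit. Second, the remainder of that expansion is the difference between the posterior score and a Gaussian score. A Poincaré inequality converts it into a total variation bound, with no analysis of the global likelihood landscape.

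Applying Gaussian functional inequalities to transformed errors follows Lei et al. (2018). Comparing scores through such inequalities follows Kasprzak, Giordano and Broderick (2022) and Katsevich (2023). Theorem 3 rests on the entropy inequality of Zamir and Feder (1993).

Section 2 describes the procedure, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Supplementary Materials.

### 1.3 Notation

We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\circ$ for the entrywise product. Scalar functions act on vectors coordinatewise, and $\langle x\rangle=(1+x^2)^{1/2}$. The law $\mathcal{NG}(\mu,\Sigma,a,a')$ has $\beta\mid\tau\sim\mathcal N(\mu,\Sigma/\tau^2)$ and $\tau^2\sim\mathrm{Gamma}(a/2,a'/2)$. For a $k\times p$ matrix $B$, $\mathrm{TV}_B$ is the total variation distance between two laws of $B\beta$. Constants $c,C$ depend only on the error density.

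## 2 The Calibrated Tangent Approximation

### 2.1 Heavy-Tailed SSG Likelihoods

Let $X$ be a fixed $n\times p$ matrix with rows $x_i^\top$. We consider the Type I model of RDPM:
$$y_i=x_i^\top\beta+\varepsilon_i/\tau,\qquad \varepsilon_i\ \text{i.i.d. with density }f(x)=\exp\{h(x^2)\},$$
where $h$ is convex and decreasing. Put $w=-2h'$ and $\psi(x)=xw(x^2)=-f'(x)/f(x)$. Convexity gives the tangent minorant:
$$h(x^2)\ge h(\xi^2)-\tfrac12w(\xi^2)(x^2-\xi^2).\tag{2.1}$$

**Assumption 1 (Smooth power-law tails).** The function $w$ is positive, nonincreasing and twice continuously differentiable on $[0,\infty)$. It satisfies $|w^{(j)}(t)|\le C(1+t)^{-1-j}$ for $j=0,1,2$, and $|\{tw(t)\}'|\le C(1+t)^{-2}$. The density is scaled so that $\mathbb E\,w(\varepsilon_1^2)=1$.

The last condition is only a normalization. The Fisher information for location is then:
$$J=\mathbb E\psi(\varepsilon_1)^2=\mathbb E\psi'(\varepsilon_1)=1+2\mathbb E\,\varepsilon_1^2w'(\varepsilon_1^2)\in(0,1).$$
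Student's $t_\nu$ satisfies Assumption 1 for every $\nu>0$, with $w(t)=(\nu+1)/(\nu+t)$ and $J=(\nu+1)/(\nu+3)$.

### 2.2 Priors and Leverage

Let $\Gamma$ be an $r\times p$ matrix of rank $r\in\{0,\dots,p\}$. Put $\Lambda=\Gamma^\top\Gamma$ and suppose $X^\top X+\Lambda\succ0$. We use the prior:
$$\tau^r\exp\{-\tau^2|\Gamma\beta|^2/2\}\,d\beta\,d\tau/\tau.$$
For $r=p$ this is the Normal-Gamma prior with vanishing Gamma hyperparameters. For $r=0$ it is the usual reference prior. Let $\Pi$ denote the exact, untempered posterior.

The true $\tau_0$ is arbitrary, as is the component of $\beta_0$ in $\ker\Gamma$. The vector $\tau_0\Gamma\beta_0$ is standard Gaussian and independent of the errors. In particular, **when $\Lambda=0$ all statements hold for every fixed $(\beta_0,\tau_0)$**.

Define the ridge leverages and their summaries:
$$\ell_i=x_i^\top(X^\top X+\Lambda)^{-1}x_i,\qquad \ell=\max\{n^{-1},\max_i\ell_i\},\qquad d=\max\Big\{1,\sum_i\ell_i\Big\}.$$
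If $\Lambda=0$, then $d=p$ and $\ell$ is the largest diagonal entry of the hat matrix. For Gaussian process regression with kernel matrix $\mathsf K$, take $X=\mathsf K^{1/2}$ and $\Lambda=I$. Then $\ell_i=\{\mathsf K(I+\mathsf K)^{-1}\}_{ii}$.

### 2.3 The EM Algorithm

Put $a=n+r-p$. Given $\xi$, Algorithm 1 of RDPM with $\alpha=1$ computes:
$$W=\mathrm{diag}\,w(\xi_i^2),\qquad \Sigma_W=(X^\top WX+\Lambda)^{-1},\qquad \mu=\Sigma_WX^\top Wy,$$
$$\sigma=a^{-1}\Big\{\sum_iW_i(y_i-x_i^\top\mu)^2+|\Gamma\mu|^2\Big\}.$$
The variational posterior is $q=\mathcal{NG}(\mu,\Sigma_W,a,a\sigma)$, and the update is:
$$\xi_i^2\leftarrow x_i^\top\Sigma_Wx_i+(y_i-x_i^\top\mu)^2/\sigma.$$
We write $q_t$ for the distribution built from the $t$th iterate $\xi^{(t)}$, and $q_\infty$ for its limit.

We start from $\xi_i^{(0)}=|y_i-x_i^\top\tilde\beta|/\tilde\varsigma$. Here the pilot $(\tilde\beta,\tilde\varsigma)$ minimizes over $\beta\in\mathbb R^p$ and $\varsigma>0$ the convex function:
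$$\sum_i\sqrt{\varsigma^2+(y_i-x_i^\top\beta)^2}+\frac{|\Gamma\beta|^2}{2\varsigma}-n\varsigma\,\mathbb E\langle\varepsilon_1\rangle^{-1}.\tag{2.2}$$
This is a regression with concomitant scale in the style of Huber. For definiteness, we start from $\xi=1$ if (2.2) has no minimizer, and we set $q_\infty=q_0$ if the iterates do not converge.

### 2.4 Calibration

The calibrated approximation changes only the covariance:
$$q^{\rm cal}=\mathcal{NG}\big(\mu,\ (J\,X^\top WX+\Lambda)^{-1},\ a,\ a\sigma\big).$$
It costs one more matrix factorization. Its covariance has the form produced by tempering at $\alpha=J$. We leave the mean untempered because tempering would also change the shrinkage toward an informative prior.

## 3 Theoretical Results

### 3.1 Recovery of the Exact Posterior

**Assumption 2 (Small leverage).** We have $\ell\log(2d)\le c_0$, where $c_0>0$ is a sufficiently small constant depending only on $f$.

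**Theorem 1 (Recovery of posterior marginals).** Under Assumptions 1 and 2, the following hold.

(i) With probability at least $1-e^{-c/\ell}$, the pilot exists and the iterates converge to a fixed point $\xi^\star$. The convergence is geometric, with a ratio $\kappa<1$ that depends only on $f$.

(ii) For every $k\times p$ matrix $B$ of rank $k$ and every $t\ge C\log(2d/\ell)$, including $t=\infty$:
$$\mathbb E\,\mathrm{TV}_B\big(q_t^{\rm cal},\Pi\big)\le C\sqrt{k\ell}.$$

(iii) For the same $B$ and $t$, every central credible ellipsoid of $q_t^{\rm cal}$ for $B\beta$ covers $B\beta_0$ with probability within $C\sqrt{k\ell}$ of its nominal level.

**Remark 1.** Let $\Lambda=0$ and $\ell\asymp p/n$. The error in (ii) is of order at most $\sqrt{kp/n}$. Fixed-dimensional marginals are therefore recovered as $n\to\infty$ if $p\log(2p)\le cn$, and the joint law of $\beta$ is recovered if $p^2\ll n$. By (iii), uncalibrated 95% intervals have coverage $2\Phi(1.96\sqrt J)-1+O(\sqrt\ell)$. The leading term is about 91% for $\nu=5$ and 83% for Cauchy errors.

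The next result shows that (ii) identifies the correct range of $k$.

**Theorem 2 (Sharpness).** Let Assumption 1 hold and $\Lambda=0$. Consider a one-way layout with $k$ groups of size $N$ and one further group of size at least $(kN)^4$, so that $\ell=1/N$. Let $B\beta$ be the vector of the first $k$ group locations. If $k,N\to\infty$ and $\log k=o(N)$, then:
$$\mathrm{TV}_B(q_\infty^{\rm cal},\Pi)\ge1-e^{-ck\ell}-o_P(1).$$

### 3.2 The Variational Gap

Let $Z$ be the evidence. Let $\mathsf L(\xi)$ be the ELBO, that is, the log evidence obtained after replacing each likelihood term by its minorant (2.1). The gap $\log Z-\mathsf L(\xi)$ is at least the Kullback–Leibler divergence from $q$ to $\Pi$. Write $\mathrm{Ent}(f)$ for the differential entropy and $\mathsf N_f=e^{2\mathrm{Ent}(f)}/(2\pi e)$ for the entropy power.

**Theorem 3 (Gap on every design).** Let Assumption 1 hold, let $\tau=1$ be known, and let $\beta_0$ be drawn from the prior $\mathcal N(0,\Lambda^{-1})$ with $\Lambda\succ0$. For all $n$, $p$ and $X$:
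$$\mathbb E\big\{\log Z-\sup_\xi\mathsf L(\xi)\big\}\le\tfrac12(1+\log\mathsf N_f)\sum_i\ell_i.$$
Suppose also that $\mathrm{Var}(\varepsilon_1)<\infty$. Run the algorithm with $\sigma\equiv1$, started from $W=I$. Then for every $t\ge1$:
$$\mathbb E\{\log Z-\mathsf L(\xi^{(t)})\}\le\tfrac12\big[\log\mathsf N_f+w(0)\{1+\mathrm{Var}(\varepsilon_1)\}-2\big]\sum_i\ell_i.$$

For $t_5$ errors the second constant is below $0.81$. The computed approximation thus loses less than one nat per effective parameter on every design, whichever critical point it approaches.

**Theorem 4 (Leading constant).** Let Assumption 1 hold, with $\Lambda=0$ and unknown scale. Along any sequence of designs with $\ell\log(2p)\to0$, the fixed point of Theorem 1 satisfies:
$$\log Z-\mathsf L(\xi^\star)=\frac p2\log\frac1J+O_P\big(\sqrt p+p\sqrt\ell\big).$$

In particular, the gap is bounded in probability for fixed $p$. As $p$ grows, adding $(p/2)\log(1/J)$ to the ELBO recovers the log evidence up to $o_P(p)$.

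## 4 Discussion

For the errors in Assumption 1 and designs with small leverage, the leading error of tangent approximation is one known factor in the precision matrix. That factor accounts for both the undercoverage and the ELBO gap, and it can be removed without resampling.

Several restrictions remain. Theorem 1 uses the pilot (2.2), and we do not claim that its limit maximizes the ELBO globally. It concerns $\beta$ and not the marginal of $\tau$. Under an informative prior, its coverage statement is averaged over that prior. We have not shown that the factor $\log(2d)$ is necessary. Laplace errors are excluded, since for them $\mathbb E\,w(\varepsilon_1^2)=\infty$. Binary and count models lack the reflection symmetry used in our proofs. Misspecified models are not treated.

---

# Supplementary Materials

## A Preliminaries

### A.1 Reduction by Equivariance

Stack the prior below the data:
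$$\tilde X=\begin{pmatrix}X\\\Gamma\end{pmatrix},\qquad \tilde y=\begin{pmatrix}y\\0\end{pmatrix}=\tilde X\beta_0+\tilde\varepsilon/\tau_0,\qquad \tilde\varepsilon=\begin{pmatrix}\varepsilon\\\eta\end{pmatrix},\qquad \eta=-\tau_0\Gamma\beta_0.$$
Let $\tilde f$ be the density of $\tilde\varepsilon$. The posterior density is proportional to $\tau^{n+r-1}\tilde f(\tau(\tilde y-\tilde X\beta))$.

The posterior, the pilot and the algorithm extend to arbitrary $\tilde y\in\mathbb R^{n+r}$, by replacing $|\Gamma\beta|$ with the norm of the last $r$ residuals. They are equivariant under positive scalings of $\tilde y$, translations by the column space of $\tilde X$, and linear changes of $\beta$. Except in the proof of Theorem 3, we may therefore assume:
$$X^\top X+\Lambda=I,\qquad \tilde y=\tilde\varepsilon,\qquad\text{true parameter }(0,1).$$
Then $|x_i|^2=\ell_i$ and $\|X\|,\|\Gamma\|\le1$. Also $d\le n\ell$ and $n-d\le a\le n$. Put $\varepsilon^\perp=(I-\tilde X\tilde X^\top)\tilde\varepsilon$ and $\omega=\varepsilon^\perp/|\varepsilon^\perp|$.

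The following is a classical property of right Haar priors (Eaton, 1989).

**Lemma A.1.** For almost every $\tilde y$ the posterior is proper. Under it, the law of $e=\tau(\tilde y-\tilde X\beta)$ is the conditional law of $\tilde\varepsilon$ given $\omega$.

*Proof.* Write $e=\tilde Xv+l\omega$, where $v=\tau(\tilde X^\top\tilde y-\beta)$ and $l=\tau|\varepsilon^\perp|$. Changing variables shows that $(v,l)$ has posterior density proportional to $l^{a-1}\tilde f(\tilde Xv+l\omega)$. This is the stated conditional density, written in polar coordinates. It is integrable for almost every $\omega$ by Fubini's theorem. ∎

### A.2 Gaussian Coordinates and Derivative Bounds

Assumption 1 gives $tw(t)=\nu+1+O(1/t)$ for some constant $\nu$. Hence $f(x)\asymp\langle x\rangle^{-\nu-1}$, and $\nu>0$ because $f$ is integrable.

Write $\varepsilon_i=g(z_i)$, with $g$ increasing and odd and $z_i$ standard Gaussian. Let $z=(z_1,\dots,z_n,\eta)$, a standard Gaussian vector. For $t\ge0$, the Mills ratio bound gives:
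$$g'(t)\le(1+t)\,\mathbb P\{\varepsilon_1>g(t)\}/f(g(t))\le C(1+t)\langle g(t)\rangle.$$
Comparing tails gives $t^2\le C\log\{2+g(t)\}$. Therefore:
$$g'\le C\langle g\rangle^2.\tag{A.1}$$

Let $\zeta=(u,s,\sigma,\tilde u)$, with $s\ge0$ and every coordinate within $1/2$ of $\zeta_0=(0,0,1,0)$. Define:
$$K_j(x;\zeta)=(x-\tilde u)^j\,w\{(x-u)^2/\sigma+s\}\quad(j=0,1,2),$$
$$G_1(x;\zeta)=\frac{\sqrt\sigma\,(x-u)}{\sqrt{\sigma+(x-u)^2}},\qquad G_2(x;\zeta)=\frac{\sqrt\sigma}{\sqrt{\sigma+(x-u)^2}}.$$

**Lemma A.2.** Each of these five functions $K$ has bounded $\zeta$-derivatives up to order two, and $|\partial_xK|\le C\langle x\rangle^{-2}$. Also $|\partial_x\nabla_\zeta K_1|\le C\langle x\rangle^{-2}$. If $\zeta,\zeta'$ are coordinatewise within $\delta$ of $\zeta_0$, then:
$$K(g(t);\zeta)-K(g(t');\zeta')=\nabla_\zeta K(g(t);\zeta_0)\cdot(\zeta-\zeta')+O(\delta|\zeta-\zeta'|+|t-t'|).\tag{A.2}$$

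*Proof.* Put $m=(x-u)^2/\sigma+s$, so that $1+m\asymp\langle x\rangle^2$. Then $K_0=O(\langle x\rangle^{-2})$. Up to second order, derivatives in $\zeta$ do not increase this bound, and a derivative in $x$ gains a factor $\langle x\rangle^{-1}$. This proves all the bounds for the $K_j$ except the one on $\partial_xK_2$.

For that one, expand $(x-\tilde u)^2$ around $x-u$ and use $(x-u)^2w(m)=\sigma\{mw(m)-sw(m)\}$ with the bound on $\{mw(m)\}'$. The bounds for $G_1,G_2$ are direct. Taylor's theorem and (A.1) give (A.2). ∎

With $w,w'$ evaluated at $x^2$, the gradients at $\zeta_0$ are:
$$\nabla K_1=(-2x^2w',\ xw',\ -x^3w',\ -w),\qquad \nabla K_2=(-2x^3w',\ x^2w',\ -x^4w',\ -2\psi),$$
$$\nabla G_1=\langle x\rangle^{-3}(-1,\ 0,\ x^3/2,\ 0),\qquad \nabla G_2=\langle x\rangle^{-3}(x,\ 0,\ x^2/2,\ 0).$$

Let $\chi(x)=x\psi(x)$. Integration by parts gives $\mathbb E\chi(\varepsilon_1)=1$ and $\mathbb E\,\varepsilon_1\chi'(\varepsilon_1)=\mathrm{Var}\,\chi(\varepsilon_1)>0$. Since $x\chi'=2\chi+2x^4w'$, we obtain:
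$$\kappa_2:=-\mathbb E\,\varepsilon_1^4w'(\varepsilon_1^2)=1-\tfrac12\mathrm{Var}\,\chi(\varepsilon_1)\in[0,1).\tag{A.3}$$

### A.3 A High-Probability Event

We fix a small $\delta>0$ in Lemma B.2, and then take $c_0$ small in terms of $\delta$. In particular $\ell\le\delta^4$. Put:
$$R=\delta\sqrt{d/\ell}\le\delta\sqrt n,\qquad b^\circ=\Gamma^\top\eta,\qquad \rho(b)=\eta-\Gamma b.$$
Let $\mathcal E$ be the set of $z$ for which the following hold.

- **(E1)** $\|X^\top\{\mathrm{diag}\,\phi(\varepsilon)-\mathbb E\phi(\varepsilon_1)I\}X\|\le\delta$ and $|\sum_i\{\phi(\varepsilon_i)-\mathbb E\phi(\varepsilon_1)\}|\le\delta R\sqrt n$, for each of the even functions $\phi=w,\ x^2w',\ x^4w',\ \chi,\ \langle x\rangle^{-1},\ \langle x\rangle^{-3},\ x^2\langle x\rangle^{-3}$.
- **(E2)** $|X^\top\phi(\varepsilon)|\le\delta R$, for each of the odd functions $\phi=\psi,\ x^3w',\ x\langle x\rangle^{-1},\ x\langle x\rangle^{-3},\ x^3\langle x\rangle^{-3}$.
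- **(E3)** $|Xb^\circ|_\infty\le\delta$ and $|Xb^\circ|+|\rho(b^\circ)|\le\delta R$.

This set is symmetric under $z\mapsto-z$.

**Lemma A.3.** $\mathbb P(\mathcal E^c)\le e^{-c/\ell}$.

*Proof.* All the listed functions are bounded. The matrices in (E1) are sums of independent terms of norm at most $C\ell$. Their variance is at most $C\ell X^\top X$, which has intrinsic dimension (trace over norm) at most $d/\ell$. The intrinsic matrix Bernstein inequality (Tropp, 2015, Chapter 7) bounds the failure probability by $C(d/\ell)e^{-c/\ell}$. The scalar bounds in (E1) follow from Hoeffding's inequality.

The Euclidean norms in (E2) and (E3) are $C$-Lipschitz in $z$, by (A.1). Their second moments are at most $Cd$. For (E3) this follows from:
$$\mathbb E\{|Xb^\circ|^2+|\rho(b^\circ)|^2\}=\mathbb E\{|\eta|^2-|b^\circ|^2\}=r-\mathrm{tr}\Lambda\le d.$$
Gaussian concentration therefore applies.

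Finally, $x_i^\top b^\circ$ is Gaussian with variance at most $\ell_i$. For $\ell\le c$, monotonicity of $x^{-1}e^{-c/x}$ on $(0,c]$ gives:
$$\sum_ie^{-c/\ell_i}\le(d/\ell)e^{-c/\ell}.\tag{A.4}$$
Assumption 2 absorbs polynomial factors in $d/\ell$ into the exponential. ∎

## B Convergence of the Algorithm

A *state* is $\theta=(b,s,\sigma)\in\mathbb R^p\times\mathbb R^n\times\mathbb R$. We write $u=Xb$ and define:
$$\|\theta\|^2=|b|^2+|s|^2/\ell+n\sigma^2,\qquad \theta^-=(-b,s,\sigma),\qquad \theta^\circ(z)=(b^\circ,0,1).$$

A pair $(\theta,z)$ is *admissible* if $z\in\mathcal E$, $\|\theta-\theta^\circ(z)\|\le R$, $|u|_\infty\le\delta$ and $s\in[0,\delta]^n$. This implies $|\sigma-1|\le\delta$.

Fix $L\ge1$. A map $z\mapsto\theta(z)$ on a symmetric Borel set is *regular* if it is $L$-Lipschitz, satisfies $\theta(-z)=\theta(z)^-$, and has $(\theta(z),z)$ admissible. The map $\theta^\circ$ is regular on $\mathcal E$. The symbol $\Delta$ denotes a difference between two admissible pairs $(\theta,z)$ and $(\theta',z')$.

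### B.1 Lemmata for Theorem 1(i)

**Lemma B.1 (Control of a whole trajectory).** Let $T(\theta,z)=(b^+,s^+,\sigma^+)$ be defined on admissible pairs, and write $u^+=Xb^+$. Suppose that $s^+\in[0,\delta]^n$ and $T(\theta^-,-z)=T(\theta,z)^-$. Suppose also that, for some $\kappa\in(0,1)$:

- **(H1)** $|\Delta b^+|\le L(1+|u'^+|_\infty)(\|\Delta\theta\|+|\Delta z|)$.
- **(H2)** $\|\Delta T\|\le\kappa\|\Delta\theta\|+(1-\kappa)L|\Delta z|$ whenever $|u^+|_\infty,|u'^+|_\infty\le\delta$.
- **(H3)** $\|T(\theta^\circ,z)-\theta^\circ\|\le(1-\kappa)R$.

Let $\theta_0$ be regular on $\mathcal A\subset\mathcal E$, and put $\theta_{t+1}=T(\theta_t,z)$. If $c_0$ is small enough, there is a symmetric $\mathcal A'\subset\mathcal A$ with $\mathbb P(\mathcal A\setminus\mathcal A')\le e^{-c/\ell}$ on which the $\theta_t$ are regular and converge to a regular fixed point $\theta_\infty$. On this set:
$$\|\theta_t-\theta_\infty\|\le C\kappa^tR,\qquad(1-\kappa)\|\theta_\infty-\theta^\circ\|\le\|T(\theta^\circ,z)-\theta^\circ\|.$$
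Here the constants may depend on $\delta,\kappa,L$.

*Proof.* *One step keeps all fitted values small.* Let $\theta(z)$ be regular on some set. By (H3) and (E3), $|u^+(\theta^\circ)|_\infty\le\delta+\sqrt\ell R\le2\sqrt d$. Comparing $\theta$ with $\theta^\circ$ in (H1) then gives $|u^+|_\infty\le Cd$.

For $m=2^j\delta$ with $j\ge0$, consider the symmetric subset on which $m/2<|u^+|_\infty\le m$. There $u_i^+$ is odd, and by (H1) it is $L(L+1)(1+m)\sqrt{\ell_i}$-Lipschitz. Extend it to the whole space with the same constant, and take the odd part of the extension. This function has mean zero. Gaussian concentration and (A.4) bound the probability of the subset by $2(d/\ell)e^{-c/\ell}$, because $m/(1+m)\ge\delta/2$.

There are at most $C\log(2d)$ relevant values of $m$. Thus $|u^+|_\infty\le\delta/2$ outside a symmetric set of probability at most $e^{-c/\ell}$.

*The first iterations.* Remove this exceptional set for $\theta^\circ$, and then successively for $\theta_0,\dots,\theta_{t_0-1}$, where $t_0=\lceil C\log(2d)\rceil$. At each stage, (H2) shows that the next iterate is $L$-Lipschitz. With (H3), it also gives $\|\theta_{t+1}-\theta^\circ\|\le\kappa R+(1-\kappa)R$. The next iterate is therefore regular. Call the remaining set $\mathcal A'$.

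*The later iterations.* Suppose that $\theta_0,\dots,\theta_t$ are admissible. Then (H2) gives $\|\theta_t-\theta_{t-1}\|\le2R\kappa^{t-1}$, and (H1) gives:
$$|u_{t+1}-u_t|_\infty\le4L\sqrt\ell\,R\kappa^{t-1}=4L\delta\sqrt d\,\kappa^{t-1}.$$
By the choice of $t_0$, these bounds sum to at most $\delta/2$ over $t\ge t_0$. By induction, every iterate is regular on $\mathcal A'$. The remaining claims follow from (H2). ∎

The EM map $T$ has $W_i=w\{(\varepsilon_i-u_i)^2/\sigma+s_i\}$ and:
$$b^+=\Sigma_W(X^\top W\varepsilon+\Gamma^\top\eta),\qquad s_i^+=x_i^\top\Sigma_Wx_i,\qquad a\sigma^+=\sum_iW_i(\varepsilon_i-u_i^+)^2+|\rho(b^+)|^2.$$

To analyze the pilot we use an auxiliary map $T_0$. Let $e_1=\mathbb E\langle\varepsilon_1\rangle^{-3}$ and $e_2=\mathbb E\,\varepsilon_1^2\langle\varepsilon_1\rangle^{-3}/2$. Evaluate $G_1,G_2$ at $(\varepsilon_i;u_i,\sigma)$, set $s^+=0$, and put:
$$b^+=b+(e_1X^\top X+\Lambda)^{-1}\{X^\top G_1+\Gamma^\top\rho(b)\},$$
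$$\sigma^+=\sigma-e_2^{-1}\Big\{\frac1n\sum_iG_2-\mathbb E\langle\varepsilon_1\rangle^{-1}-\frac{|\rho(b)|^2}{2n\sigma}\Big\}.$$

**Lemma B.2.** There are $\delta,\kappa,L$, depending only on $f$, for which both $T$ and $T_0$ satisfy the hypotheses of Lemma B.1. Moreover, on $\mathcal E$:
$$\|T(\theta^\circ,z)-\theta^\circ\|\le CQ,\qquad Q=\sqrt d+|X^\top\psi(\varepsilon)|+|Xb^\circ|+|\rho(b^\circ)|+n^{-1/2}\Big|\sum_i\{\chi(\varepsilon_i)-1\}\Big|.$$

*Proof.* Constants in this proof do not depend on $\delta$. Both maps commute with reflection.

*The EM map: basic bounds.* We have $W_i=w(\varepsilon_i^2)+O(\delta)$. By (E1), $X^\top WX+\Lambda=I+O(\delta)$. Thus $\|\Sigma_W\|\le2$ and $0\le s_i^+\le2\ell_i\le\delta$. By Lemma A.2, $|\Delta W|+|\Delta(W\varepsilon)|\le C(\|\Delta\theta\|+|\Delta z|)$, where $W$ is viewed as a vector. The normal equations give:
$$b^+-b'^+=\Sigma_W\big[X^\top\{W(\varepsilon-u'^+)-W'(\varepsilon'-u'^+)\}+\Gamma^\top(\eta-\eta')\big].$$
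This proves (H1).

*The EM map at $\theta^\circ$.* Here:
$$b^+-b^\circ=\Sigma_W\{X^\top W(\varepsilon-Xb^\circ)+\Gamma^\top\rho(b^\circ)\}=O(Q).$$
Completing the square gives $a\sigma^+=\sum_i\chi(\varepsilon_i)+O(\sqrt n\,|Xb^\circ|+Q^2)$. Also $|s^+|^2/\ell\le4d$. On $\mathcal E$ we have $Q\le C\delta R\le C\sqrt n$, and $a=n+O(d)$. The stated bound follows, and it is at most $C\delta R$.

*The EM map: contraction.* Suppose $|u^+|_\infty,|u'^+|_\infty\le\delta$. Put $\zeta_i=(u_i,s_i,\sigma,u_i^+)$, and write $\mathsf r=\delta\|\Delta\theta\|+|\Delta z|$. Note that $|\Delta s|\le\sqrt\ell\,\|\Delta\theta\|\le\mathsf r$.

Subtract the two equations $X^\top K_1+\Gamma^\top\rho(b^+)=0$, and apply (A.2):
$$\{X^\top\mathrm{diag}(w)X+\Lambda\}\Delta b^+=X^\top\mathrm{diag}(-2\varepsilon^2w')X\,\Delta b-X^\top(\varepsilon^3w')\Delta\sigma+O(\mathsf r+\delta|\Delta b^+|).$$
By (E1) and (E2), this gives:
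$$\Delta b^+=(1-J)X^\top X\,\Delta b+O(\mathsf r).\tag{B.1}$$

Next, $a\sigma^+=\sum_iK_2+|\rho(b^+)|^2$. By (H1), the bound at $\theta^\circ$ and (E3), we have $|\rho(b^+)|\le CR\le C\delta\sqrt n$. The difference of the two terms $|\rho(b^+)|^2$ is therefore $O(\sqrt n\,\mathsf r)$. In the expansion (A.2) of $\sum_iK_2$, the coefficients of $\Delta u$ and $\Delta u^+$ are odd functions covered by (E2). Hence, by (E1) and (A.3):
$$\sqrt n\,\Delta\sigma^+=\kappa_2\sqrt n\,\Delta\sigma+O(\mathsf r).\tag{B.2}$$

Finally, let $H=X\Sigma_WX^\top$. The identity $H-H'=H(W'-W)H'$ gives $\Delta s^+=-(H\circ H')\Delta W$. The $i$th rows of $H$ and $H'$ have norm at most $2\sqrt{\ell_i}$. The symmetric matrix $H\circ H'$ thus has absolute row sums at most $4\ell$, and $|\Delta s^+|/\sqrt\ell=O(\mathsf r)$. Together with (B.1) and (B.2):
$$\|\Delta T\|\le\max(1-J,\kappa_2)\|\Delta\theta\|+C(\delta\|\Delta\theta\|+|\Delta z|).$$

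*The auxiliary map.* By (A.2), (E1) and (E2):
$$\Delta(X^\top G_1)=-e_1X^\top X\Delta b+O(\mathsf r),\qquad n^{-1/2}\Delta\sum_iG_2=e_2\sqrt n\,\Delta\sigma+O(\mathsf r).$$
Since $|\rho(b)|\le CR$, we also have $n^{-1/2}\Delta\{|\rho(b)|^2/\sigma\}=O(\mathsf r)$. The leading terms cancel in $T_0$, so $\|\Delta T_0\|\le C\mathsf r$ for all admissible pairs. Conditions (E1)–(E3) give $\|T_0(\theta^\circ,z)-\theta^\circ\|\le C\delta R$.

To finish, fix $\kappa$ strictly between $\max(1-J,\kappa_2)$ and $1$. Then choose $\delta$ small and $L$ large. ∎

### B.2 Proof of Theorem 1(i)

Apply Lemma B.1 to $T_0$, started at $\theta^\circ$. With $\sigma=\varsigma^2$, the fixed-point equations of $T_0$ are the stationarity equations of (2.2).

The function (2.2) is almost surely strictly convex. Indeed, its second derivative vanishes in a direction only if the stacked residual vector and $\varsigma$ change proportionally. Since $\tilde y$ lies outside the column space of $\tilde X$, this forces the direction to be zero. The limit is therefore the pilot, and the pilot is regular.

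Now apply Lemma B.1 to $T$, started at the pilot. This proves (i). ∎

Let $\mathcal A^\star$ be the resulting set, so that $\mathbb P(\mathcal A^\star)\ge1-e^{-c/\ell}$. From now on, $\theta=(b,s,\sigma)$ denotes the limit and $W$ its weights. Since $\mathbb EQ^2\le Cd$:
$$\mathbb E\big[\mathbb 1_{\mathcal A^\star}\|\theta-\theta^\circ\|^2\big]\le Cd,\qquad s_i\le2\ell_i\ \text{ on }\mathcal A^\star.\tag{B.3}$$

## C Comparison with the Exact Posterior

### C.1 Lemmata for Theorem 1(ii)

Define:
$$M=JX^\top X+\Lambda,\qquad \widehat M=JX^\top WX+\Lambda,\qquad S=X^\top\psi(\varepsilon)+\Gamma^\top\eta.$$
The matrix $M$ has eigenvalues in $[J,1]$. On $\mathcal A^\star$, the inverse of $\widehat M$ has norm at most $C$.

**Lemma C.1 (Linear expansion).** For every $v\in\mathbb R^p$:
$$\mathbb E\big[\mathbb 1_{\mathcal A^\star}\{v^\top(Mb-S)\}^2\big]+\mathbb E\big[\mathbb 1_{\mathcal A^\star}|(\widehat M-M)v|^2\big]\le C\ell|v|^2.$$
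Also $\mathbb E[\mathbb 1_{\mathcal A^\star}|u_i|^j]\le C\ell_i^{j/2}$ for $j=2,3$.

*Proof.* Extend $\theta$ from $\mathcal A^\star$ to $\mathbb R^{n+r}$ by Kirszbraun's theorem. Project it onto the closed convex set $\{|u|_\infty\le\delta,\ 0\le s_i\le2\ell_i,\ |\sigma-1|\le\delta\}$. Then replace it by $\{\theta(z)+\theta(-z)^-\}/2$. The result is $L$-Lipschitz and is unchanged on $\mathcal A^\star$. We use this extension in the present proof only.

Each $u_i$ is odd and $L\sqrt{\ell_i}$-Lipschitz, which gives the moment bounds. By (B.3), $D_i=|u_i|+s_i+|\sigma-1|$ satisfies $\mathbb ED_i^2\le C\ell$.

Let $|v|=1$, $\bar v=Xv$ and $\Psi_i=K_1(\varepsilon_i;u_i,s_i,\sigma,u_i)$. Define:
$$F(z)=\sum_i\bar v_i\{\Psi_i-\psi(\varepsilon_i)+Ju_i\}.$$
On $\mathcal A^\star$, the equation $X^\top\Psi+\Gamma^\top\rho(b)=0$ gives $F=v^\top(Mb-S)$. The function $F$ is odd and Lipschitz. The Gaussian Poincaré inequality therefore gives $\mathbb EF^2\le\mathbb E|\nabla F|^2$.

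By Lemma A.2 and (A.1), the explicit dependence on $\varepsilon$ contributes at most $C|\bar v\circ D|$ to $|\nabla F|$. The dependence through $\theta$ contributes at most:
$$L\Big\{|X^\top(\bar v\circ(\partial_u\Psi+J))|+\sqrt\ell\,|\bar v\circ\partial_s\Psi|+n^{-1/2}|\bar v^\top\partial_\sigma\Psi|\Big\}.$$
Here $\partial_u\Psi_i=-\psi'(\varepsilon_i)+O(D_i)$ and $\partial_\sigma\Psi_i=-\varepsilon_i^3w'(\varepsilon_i^2)+O(D_i)$, while $\partial_s\Psi_i$ is bounded. Hence:
$$|\nabla F|\le C\Big\{|X^\top(\bar v\circ(\psi'(\varepsilon)-J))|+|\bar v\circ D|+\sqrt\ell+n^{-1/2}|\bar v^\top(\varepsilon^3w')|\Big\}.$$
By independence, the first term has second moment at most $C\sum_i\bar v_i^2\ell_i\le C\ell$. The other terms also have second moments at most $C\ell$.

Finally, $(\widehat M-M)v=JX^\top(\bar v\circ(W-1))$ and $W_i=w(\varepsilon_i^2)+O(D_i)$. The same calculation bounds its second moment. ∎

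Let $V$ be a $p\times k$ matrix with $V^\top M^{-1}V=I_k$, and put $x=V^\top b$. Let $\pi$ be the conditional density of $x$ given $\varepsilon^\perp$. Let $\gamma$ be the standard Gaussian density on $\mathbb R^k$.

**Lemma C.2 (From the expansion to a Gaussian law).** We have $\mathbb E\,\mathrm{TV}(\pi,\gamma)\le C\sqrt{k\ell}$. For $t>0$:
$$\mathbb P\{|\log(\pi/\gamma)(x)|>t\}\le e^{-t}+C\ell+C(1+k\ell)/t.$$

*Proof.* By equivariance, $b-\tilde X^\top\tilde\varepsilon$ is a function of $\varepsilon^\perp$, both on and off $\mathcal A^\star$. Given $\varepsilon^\perp$, the negative gradient of the log density of $b$ is thus $S$. Put $U=M^{-1}V$, so that $V^\top U=I_k$. Integration by parts along the columns of $U$ gives:
$$-\nabla\log(\pi/\gamma)(x)=\mathbb E\big[U^\top S-x\mid x,\varepsilon^\perp\big]=\mathbb E\big[U^\top(S-Mb)\mid x,\varepsilon^\perp\big].\tag{C.1}$$

Let $R_1=\sqrt{k/\ell}$. Let $\phi$ be a 1-Lipschitz function with values in $[0,1]$, equal to one on $\{|x|\le R_1\}$ and zero outside $\{|x|\le R_1+1\}$.

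Since $\mathbb E|U^\top S|^2=k$, Lemma C.1 gives $\mathbb E[\mathbb 1_{\mathcal A^\star}|x|^2]\le Ck$. Hence $\mathbb P(|x|>R_1)\le C\ell$. Also $\mathbb E|U^\top S|^4\le Ck^2$. Apply Jensen's inequality to (C.1) and split on $\mathcal A^\star$:
$$\mathbb E\big[\phi(x)^2|\nabla\log(\pi/\gamma)(x)|^2\big]\le Ck\ell+C(k+R_1^2)e^{-c/\ell}\le Ck\ell.$$
Thus $F=\phi\sqrt{\pi/\gamma}$ has energy $\mathcal I=\int|\nabla F|^2\gamma$ with $\mathbb E\mathcal I\le Ck\ell$.

The Gaussian Poincaré inequality gives:
$$\mathrm{TV}(\pi,\gamma)^2\le1-\Big(\int\sqrt{\pi\gamma}\Big)^2\le1-\Big(\int F\gamma\Big)^2\le\mathcal I+\pi(|x|>R_1).$$
This proves the first claim.

The Gaussian logarithmic Sobolev inequality gives $\int F^2(\log F^2)_+\,\gamma\le2\mathcal I+1$. On $\{|x|\le R_1\}$ we have $F^2=\pi/\gamma$, so Markov's inequality bounds the upper tail in the second claim. For the lower tail, $\pi(\pi<e^{-t}\gamma)\le e^{-t}$. ∎

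### C.2 Proof of Theorem 1(ii) and (iii)

Choose $V$ as above, with the same column space as $B^\top$. It suffices to compare the laws of the pivot $V^\top(\mu-\beta)/\sqrt\sigma$ with $\gamma$. First let $t=\infty$. We use the bound $\mathrm{TV}\{\mathcal N(0,A),\mathcal N(0,I)\}\le C\|A-I\|_F$, which follows from Pinsker's inequality.

*The exact posterior.* By equivariance, the pivot equals $x/\sqrt\sigma$ computed from the data vector $e=\tau(\tilde y-\tilde X\beta)$. By Lemma A.1, its posterior law is the conditional law of $x/\sqrt\sigma$ given $\omega$.

By convexity, conditioning on $\varepsilon^\perp$ instead of $\omega$ can only increase the expected distance from $\gamma$. Given $\varepsilon^\perp$, the value of $\sigma$ is fixed. By Lemma C.2 and (B.3), the expected distance is at most:
$$\mathbb E\,\mathrm{TV}(\pi,\gamma)+\mathbb E\min\{1,C\sqrt k\,|\sigma^{-1}-1|\}\le C\sqrt{k\ell}.$$

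*The calibrated approximation.* Under $q_\infty^{\rm cal}$, the pivot given $\tau$ is $\mathcal N\{0,V^\top\widehat M^{-1}V/(\sigma\tau^2)\}$, and $a\sigma\tau^2\sim\chi^2_a$. We have:
$$V^\top\widehat M^{-1}V-I_k=V^\top\widehat M^{-1}(M-\widehat M)U.$$
By Lemma C.1, its squared Frobenius norm has expectation at most $Ck\ell$ on $\mathcal A^\star$. The factor $\sigma\tau^2$ contributes $C\sqrt{k/a}\le C\sqrt{k\ell}$ to the distance. This proves (ii) for $t=\infty$.

*Finite $t$.* If $t\ge C\log(2d/\ell)$, then $\|\theta_t-\theta\|\le\ell$ on $\mathcal A^\star$. The mean, covariance matrix and scale of $q_t^{\rm cal}$ are then within $C\ell$ of their limits. This changes the law of the pivot by at most $C\sqrt k\,\ell$ in total variation.

*Coverage.* The credible ellipsoid $\mathcal C(\tilde y)$ is equivariant, so $B\beta\in\mathcal C(\tilde y)$ if and only if $0\in\mathcal C(e)$. Lemma A.1 gives:
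$$\mathbb E\,\Pi\{B\beta\in\mathcal C(\tilde y)\}=\mathbb P\{0\in\mathcal C(\tilde\varepsilon)\}.$$
The right side is the coverage probability, so (iii) follows from (ii). ∎

### C.3 Proof of Theorem 2

*Removing the scale.* By (B.3), $\sigma=1+O_P(\sqrt{p/n})$. For a posterior draw, Lemma A.1 shows that $\tau^2\sigma$ has the same unconditional law as $\sigma$. Hence $\tau=1+O_P(\sqrt{p/n})$.

Since $\chi$ is bounded, the conditional posterior densities of the first $k$ locations at $\tau$ and at $1$ differ by a factor $\exp\{O(kN|\tau-1|)\}$. This factor tends to one in probability.

Up to $o_P(1)$ in total variation, the posterior marginal is therefore $\prod_j\pi_j$. Here $\pi_j(\beta)\propto\prod_{i\in j}f(\varepsilon_i-\beta)$, with $i\in j$ running over group $j$. Likewise, the calibrated marginal is within $o_P(1)$ of $\prod_j\gamma_j$, where $\gamma_j=\mathcal N\{\mu_j,(J\sum_{i\in j}W_i)^{-1}\}$.

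*One group.* Let $\lambda_j(t)=\log(\pi_j/\gamma_j)(\mu_j+t/\sqrt N)$. Then:
$$\sqrt N\lambda_j''(t)=N^{-1/2}\sum_{i\in j}\{JW_i-\psi'(\varepsilon_i-\mu_j-t/\sqrt N)\}.$$
Lemma C.1 gives $\mu_j=O_P(N^{-1/2})$. The functions $\psi''$ and $xw'(x^2)$ are odd, bounded and uniformly continuous. Taylor expansion therefore gives, uniformly in $|t|\le1$:
$$\sqrt N\lambda_j''(t)=N^{-1/2}\sum_{i\in j}\{Jw(\varepsilon_i^2)-\psi'(\varepsilon_i)\}+o_P(1).$$
The probability bounds on the remainder are uniform in $j$.

The summands are centered. They are nondegenerate, because their value at zero is $(J-1)w(0)\ne0$. The leading sums are independent across groups. Apply the central limit theorem and the law of large numbers to these sums, and Markov's inequality to the number of large remainders. With probability tending to one, at least $k/2$ groups then have $|\lambda_j''|\ge cN^{-1/2}$ throughout $[-1,1]$.

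*Combining the groups.* For such a group, consider the second difference of $\lambda_j$ at the points $t-\frac12,\,t,\,t+\frac12$, where $|t|<\frac14$. It shows that $|\lambda_j|\ge cN^{-1/2}$ at one of the three points. This inequality thus holds on a subset of $[-1,1]$ of measure at least $1/2$.

On $\mathcal A^\star$, the standardized density $\gamma_j$ is bounded below on this interval. Hence $\int(\sqrt{\pi_j}-\sqrt{\gamma_j})^2\ge c/N$. The Hellinger affinity of the two products is at most $e^{-ck/N}$, and total variation is at least one minus the affinity. ∎

## D The Variational Gap

### D.1 Proof of Theorem 3

Normalize $X^\top X+\Lambda=I$. Put $d_0=\sum_i\ell_i$ and $\mathsf K=X\Lambda^{-1}X^\top$. Then $d_0=\mathrm{tr}\,\mathsf K(I+\mathsf K)^{-1}$ and $\log\det\Lambda=-\log\det(I+\mathsf K)$.

*The evidence.* Zamir and Feder (1993) prove the following. The entropy of a full-row-rank linear image of independent real random variables is at least its value for independent Gaussians with the same individual entropies. Apply this to $y=\varepsilon-X\Gamma^{-1}\eta$:
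$$\mathbb E\log Z=-\mathrm{Ent}(y)\le-n\,\mathrm{Ent}(f)-\tfrac12\log\det(I+\mathsf K/\mathsf N_f).$$
Stam's inequality gives $\mathsf N_f\ge1/J\ge1$. For each eigenvalue $\lambda$ of $\mathsf K$:
$$\log\frac{1+\lambda}{1+\lambda/\mathsf N_f}=\int_{1/\mathsf N_f}^1\frac{\lambda\,dt}{1+t\lambda}\le\frac{\lambda}{1+\lambda}\log\mathsf N_f.$$
Therefore:
$$\mathbb E\log Z\le-n\,\mathrm{Ent}(f)-\tfrac12\log\det(I+\mathsf K)+\tfrac12d_0\log\mathsf N_f.\tag{D.1}$$

*The ELBO.* Let $\mathcal L(q,\xi)$ be the expected log minorant minus $\mathrm{KL}(q\,\|\,\text{prior})$, so that $\mathsf L(\xi)=\max_q\mathcal L(q,\xi)$. Take $\xi_i=|\varepsilon_i|$ and $q=\mathcal N(\beta_0+b,I)$, with $b$ random. Since $\mathbb E\,w(\varepsilon_i^2)=1$ and $d_0+\mathrm{tr}\Lambda=p$:
$$\mathbb E\mathcal L(q,\xi)=-n\,\mathrm{Ent}(f)-\tfrac12\log\det(I+\mathsf K)+\mathbb E\Big[\psi(\varepsilon)^\top Xb-\tfrac12\sum_iw(\varepsilon_i^2)(x_i^\top b)^2-\tfrac12|\rho(b)|^2\Big].\tag{D.2}$$
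For $b=b^\circ$, which is independent of $\varepsilon$, the last expectation equals $-\frac12(p-\mathrm{tr}\Lambda)=-d_0/2$. With (D.1), this proves the first bound.

The start $W=I$ produces the distribution $q$ with $b=b^\circ+X^\top\varepsilon$. For this choice:
$$\mathbb E\,\psi(\varepsilon)^\top Xb=d_0,\qquad\mathbb E\{|Xb|^2+|\rho(b)|^2\}=\{1+\mathrm{Var}(\varepsilon_1)\}d_0.$$
Also $w\le w(0)$ and $w(0)\ge1$. The last expectation in (D.2) is thus at least $d_0-\frac12w(0)\{1+\mathrm{Var}(\varepsilon_1)\}d_0$.

The update $\xi^{(1)}$ maximizes $\mathcal L(q,\cdot)$, and later iterations do not decrease $\mathsf L$. Hence $\mathsf L(\xi^{(t)})\ge\mathcal L(q,|\varepsilon|)$ for every $t\ge1$. This proves the second bound. ∎

### D.2 Proof of Theorem 4

Here $X^\top X=I$ and $M=JI$. The gap is invariant under the reductions of Section A.1. We work on $\mathcal A^\star$, and write $\mathsf e=\sqrt p+p\sqrt\ell$.

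*The evidence.* Let $\varrho$ be the conditional density of $\log|\varepsilon^\perp|$ given $\omega$. Take $V=\sqrt J\,I$ in Lemma C.2, so that $x=\sqrt J\,b$. By Lemma A.1, the posterior density of $(\beta,\log\tau)$ at the truth is $J^{p/2}\pi(x)\varrho(\log|\varepsilon^\perp|)$. Bayes' formula gives:
$$\log Z=\sum_ih(\varepsilon_i^2)-\tfrac p2\log J-\log\pi(x)-\log\varrho(\log|\varepsilon^\perp|).$$
Lemma C.2 gives $\log\pi(x)=-\frac J2|b|^2-\frac p2\log(2\pi)+O_P(1+p\ell)$.

The logarithmic derivative of $\varrho$ is the conditional expectation of $\sum_i\{1-\chi(\varepsilon_i)\}$ given $\varepsilon^\perp$. Hence $\mathbb E\sup\varrho\le\mathbb E\int|\varrho'|\le C\sqrt n$.

For a lower bound, note that $\log|\varepsilon^\perp|-\frac12\log\sigma$ is a function of $\omega$, and that $\log\sigma=O_P(\sqrt{p/n})$. With probability arbitrarily close to one, $\log|\varepsilon^\perp|$ therefore lies in an interval determined by $\omega$ of length $O(\sqrt{p/n})$. The part of this interval where $\varrho<t\sqrt{n/p}$ has probability $O(t)$.

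These two bounds give $\log\varrho(\log|\varepsilon^\perp|)=\frac12\log n+O_P(\log2p)$. Thus:
$$\log Z=\sum_ih(\varepsilon_i^2)+\frac J2|b|^2+\frac p2\log\frac{2\pi}J-\frac12\log n+O_P(\mathsf e).\tag{D.3}$$

*The ELBO.* At the fixed point, $\sum_iW_is_i=p$ and $\sum_iW_i\xi_i^{\star2}=n$. Integrate the minorant over $\beta$ and $\tau$, and apply Stirling's formula:
$$\mathsf L(\xi^\star)=\mathcal F(b,\sigma)+\frac p2\log(2\pi e)-\frac12\log\det(X^\top WX)-\frac12\log n+O(1).$$
Here, with $s$ held at its limiting value:
$$\mathcal F(b,\sigma)=\sum_ih\{(\varepsilon_i-x_i^\top b)^2/\sigma+s_i\}-\frac a2\log\sigma.$$

Lemma C.1 gives $\|X^\top WX-I\|_F=O_P(\sqrt{p\ell})$. The eigenvalues of $X^\top WX$ are $1+O(\delta)$, so its log determinant is $O_P(p\sqrt\ell)$.

The gradient of $\mathcal F$ vanishes at the fixed point. By Lemma A.2, its summands have bounded third derivatives. The trapezoidal rule therefore gives:
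$$\mathcal F(b,\sigma)-\mathcal F(0,1)=\tfrac12\nabla\mathcal F(0,1)\cdot(b,\sigma-1)+O\Big(\sum_i|u_i|^3+n|\sigma-1|^3\Big).$$
By (B.3) and Lemma C.1, the remainder is $O_P(p\sqrt\ell)$.

The derivative in $\sigma$ is $O_P(\sqrt n+p)$, and so contributes $O_P(\mathsf e)$. The derivative in $b$ contributes:
$$\tfrac12S^\top b+O\Big(\sum_is_i|u_i|\Big)=\tfrac J2|b|^2+O_P(p\sqrt\ell).$$
Finally, with $D_i$ as in Lemma C.1:
$$\mathcal F(0,1)=\sum_ih(\varepsilon_i^2)-\tfrac12\sum_is_i\{W_i+O(D_i)\}=\sum_ih(\varepsilon_i^2)-\tfrac p2+O_P(p\sqrt\ell).$$
Combining these estimates:
$$\mathsf L(\xi^\star)=\sum_ih(\varepsilon_i^2)+\frac J2|b|^2+\frac p2\log(2\pi)-\frac12\log n+O_P(\mathsf e).$$
Subtracting this from (D.3) completes the proof. ∎
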